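# The maximal Wehrl entropy of spins, bosons and fermions with many degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information entropy $S[\rho]$ of a quantum state is the Shannon entropy of a measurement, averaged over all bases. An apparatus limited to single-particle transformations yields instead the Wehrl entropy, which can be the larger of the two. We prove that the excess is at most $C\ln^2 D/D$ for every state, whenever the phase space is a compact Hermitian symmetric space with $D\ge2$ degrees of freedom. This covers distinguishable particles, spins of any size, bosons and fermions. The constant $C$ is absolute, and as a function of $D$ alone the bound is optimal up to the logarithms. Thus, as $D\to\infty$, $S[\rho]$ becomes the largest Wehrl entropy compatible with the spectrum of $\rho$. Pure states that approach the maximum in this limit must have Porter–Thomas statistics.

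---

The outcome of a quantum measurement can be uncertain even for a pure state, by an amount that depends on the basis $\mathcal A$. Stotland, Pomeransky, Bachmat and Cohen [1] removed this dependence by averaging the Shannon entropy $S[\rho|\mathcal A]$ of the outcome over all bases of the $N$-dimensional Hilbert space. Their information entropy is

$$S[\rho]=S_0(N)+S_F[\rho],\qquad S_0(N)=\sum_{k=2}^N\frac1k\;>\;\ln N-(1-\gamma),\tag{1}$$

where $\gamma$ is Euler's constant. The term $S_F$ vanishes for pure states. It is the subentropy of Ref. [2], and its subadditivity, conjectured in [1], was recently proved [3]. For large $N$, pure states lie below the maximally mixed state by the universal gap $1-\gamma$.

In a many-body system almost all bases are out of reach, and one may only be able to rotate the individual particles. It is argued in [1], for independently prepared subsystems, that the missing entangled bases add uncertainty. For general states this is false. If two spins in a singlet are measured along independent random axes, the average entropy is $\ln2+\frac12\approx1.19$, whereas $S_0(4)\approx1.08$. Can a well-chosen state of a large system keep such an advantage, and so hide part of the gap $1-\gamma$ from a restricted apparatus?

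In this Letter we show that it cannot, provided the phase space is symmetric and has many degrees of freedom. We find the rate at which the advantage disappears, up to logarithms, and we describe the statistics of the nearly optimal pure states.

Let a compact connected Lie group $G$, which represents the available transformations, act irreducibly on the Hilbert space. The coherent states $|\omega\rangle$ form the orbit of a highest weight vector. Their rays make up the phase space $G/G_0$, whose complex dimension $D$ is the number of degrees of freedom. *We assume throughout that $G/G_0$ is a Hermitian symmetric space and that $D\ge2$.* The usual many-body examples [4], and any combination of them, are of this kind:

| system | coherent states | $D$ |
|---|---|---|
| $n$ distinguishable $m$-level particles | product states | $n(m-1)$ |
| $n$ spins of arbitrary nonzero sizes | products of spin coherent states | $n$ |
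| $n\ge1$ bosons in $m$ modes | condensates | $m-1$ |
| $n$ fermions in $m$ orbitals | Slater determinants | $n(m-n)$ |

We write $\langle\cdots\rangle$ for the uniform average over phase space. The Husimi function and the Wehrl entropy [5] are

$$u(\omega)=N\langle\omega|\rho|\omega\rangle,\qquad \langle u\rangle=1,\qquad S_W[\rho]=\ln N-\langle u\ln u\rangle .\tag{2}$$

For $G=U(N)$ this is $S[\rho]$ itself. For distinguishable particles it is the average of $S[\rho|\mathcal A_1\otimes\cdots\otimes\mathcal A_n]$ over product bases.

Our main result is as follows. *There are absolute constants $c,C>0$ such that, for every system of the above kind and every state $\rho$,*

$$0\;\le\;\max_{U\in U(N)}S_W[U\rho U^\dagger]-S[\rho]\;\le\;C\,\frac{\ln^2D}{D}.\tag{3}$$

*Moreover, every pure state $\Psi$ satisfies*

$$S_W[\Psi]\;\le\;\ln N-(1-\gamma)-c\,\delta^2+C\,\frac{\ln^2D}{D},\tag{4}$$

*where $\delta$ is the total variation distance between the distribution of $u$ and the Porter–Thomas distribution $e^{-s}ds$.* The error does not depend on the sizes of the spins or on the number of bosons. Below, $c$ and $C$ denote absolute constants whose values may change.

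Most work on the Wehrl entropy concerns its minimum, which for spins and bosons is attained by coherent states [6]. Its mean over pure states is known to be $S_0(N)$, and the search for its maximum was proposed for a single spin [7]. That is the case $D=1$, which we do not treat. For two distinguishable particles the maximum follows from an exact formula of Mintert and Życzkowski [8]. For many spins $\frac12$, Ref. [9] gives numerical results and the bound $S_W\le\ln N$. We are not aware of an earlier general upper bound that captures the constant $1-\gamma$.

The proof uses two known ideas. One is Stein's method, in which fluctuations of a squared gradient measure the distance from Gaussian statistics [10]. The other is the observation of Barthe and Cordero-Erausquin [11] that, in Gaussian space, the correlation of two plurisubharmonic functions, one of them phase invariant, is convex along the Ornstein–Uhlenbeck flow. On a compact phase space this convexity is only approximate, and our main task is to control its failure.

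We first reduce Eq. (3) to Eq. (4). For a Haar-random $U$ the vector $U^\dagger|\omega\rangle$ is uniformly distributed. The mean of $S_W[U\rho U^\dagger]$ is therefore $S[\rho]$, which gives the left inequality.

For the right inequality we use the Scrooge ensemble of [2]. Let $\Phi$ be a centred complex Gaussian vector with covariance $\rho$, and put $q=\|\Phi\|^2$ and $\Psi=\Phi/\sqrt q$. At each point of phase space, $qu_\Psi$ is exponentially distributed with mean $u_\rho$. Let $\eta(s)=s\ln s$, so that $\int_0^\infty\eta(s)e^{-s}ds=1-\gamma$. Averaging $\eta(qu_\Psi)$ in the two possible orders gives

$$\langle\eta(u_\rho)\rangle+1-\gamma=\mathbb E\,\eta(q)+\mathbb E\big[q\,\langle\eta(u_\Psi)\rangle\big].$$

Since $\mathbb E q=1$, the difference $S_W[\rho]-\mathbb E\big[qS_W[\Psi]\big]$ does not depend on $G$. The choice $G=U(N)$ identifies it as $S_F[\rho]$. Hence Eqs. (1) and (4) imply $S_W[\rho]\le S[\rho]+C\ln^2D/D$. This proves Eq. (3), because $S[\rho]$ is unitarily invariant.

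From now on the state is pure. Phase space inherits the Fubini–Study metric. For a real function $a$, let $\mathsf Ha$ be the Hermitian matrix $(\partial_\mu\bar\partial_\nu a)$ in an orthonormal frame. Define

$$La=\frac1D\operatorname{tr}\mathsf Ha,\qquad P_t=e^{tL},\qquad V=u+Lu .$$

The heat flow $P_t$ is symmetric, preserves positivity and preserves averages. Clearly $\langle V\rangle=1$. The geometric input is (see appendix)

$$V\ge0,\qquad|\partial u|^2=D\,uV,\qquad \mathsf H(P_tV)\ge-3P_tV\quad(t\ge0),\tag{5}$$

where a scalar in a matrix inequality stands for a multiple of the identity.

For a smooth function $w$ on $[0,\infty)$ put

$$W(s)=\int_0^sw(r)\,dr,\qquad A(s)=\int_0^s\frac{W(r)}r\,dr,\qquad a=A(u).$$

The chain rule and Eq. (5) give $La=w(u)V-W(u)$. This has zero average, so

$$\langle w(u)V\rangle=\langle W(u)\rangle .\tag{6}$$

We also need its correlation with $V$,

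$$\sigma[w]=\langle V\,La\rangle=\big\langle w(u)V^2-W(u)V\big\rangle .\tag{7}$$

Since $u$ is bounded, Eq. (6) and the last expression in Eq. (7) extend to continuous $w$ by uniform approximation.

Now let $\phi$ be continuous and of polynomial growth, and set $\Theta(s)=\int_0^\infty xe^{-x}\phi(s+x)\,dx$. This function satisfies

$$\Theta-2\Theta'+\Theta''=\phi,\qquad \Theta(0)-\Theta'(0)=\int_0^\infty\phi(s)e^{-s}ds .$$

Choose $w=\Theta''$. Applying Eq. (6) to $w$ and to $W$, we get

$$\langle w(u)V\rangle=\langle\Theta'(u)\rangle-\Theta'(0),\qquad\langle W(u)V\rangle=\langle\Theta(u)\rangle-\Theta(0)-\Theta'(0).$$

Expanding $(V-1)^2$ then yields the exact identity

$$\langle\phi(u)\rangle-\int_0^\infty\phi(s)e^{-s}ds=\big\langle w(u)(V-1)^2\big\rangle-\sigma[w].\tag{8}$$

For convex $\phi$ we have $w\ge0$. A state can therefore be flatter than Porter–Thomas only through the term $\sigma[w]$.

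We show that this term is small unless $V$ fluctuates. The fluctuations are measured by

$$K=\langle\ell(V)\rangle,\qquad\ell(x)=x\ln x-x+1 ,$$

and we note that $(\sqrt x-1)^2\le\ell(x)\le(x-1)^2$. Call a continuous $w$ *admissible* if $0\le w\le1$ and $\int_0^\infty w\le1$. *For admissible $w$ and $0<T\le D/10$,*

$$\sigma[w]\;\le\;\frac{9T}{D}+\frac{24K+8e^{-T}}{T}.\tag{9}$$

By mollification it suffices to prove this for smooth $w$. We study the function $\beta(t)=\langle a\,P_tV\rangle$, whose initial slope is $\sigma[w]$.

The first step is to show that $\beta$ is almost convex. Admissibility implies $\mathsf Ha\ge-1$, and any two smooth functions satisfy $\langle\operatorname{tr}(\mathsf Ha\,\mathsf Hb)\rangle=D^2\langle La\,Lb\rangle$ (see appendix for both). Take $b=P_tV$. The product of two non-negative matrices has non-negative trace, so Eq. (5) gives

$$0\le\big\langle\operatorname{tr}[(\mathsf Ha+1)(\mathsf Hb+3b)]\big\rangle=D^2\beta''+3D\beta'+3D .$$

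Thus $e^{3t/D}(1+\beta'(t))$ is non-decreasing, and

$$1+\sigma[w]\le e^{3t/D}\big(1+\beta'(t)\big).\tag{10}$$

The second step is to show that $\beta$ soon becomes almost constant. Let $\omega_t$ be the stationary diffusion with generator $L$, with the phase of $|\omega_t\rangle$ fixed by parallel transport. The amplitude $f_t=\sqrt N\langle\Psi|\omega_t\rangle$ obeys (see appendix)

$$df_t=-\tfrac12f_t\,dt+\sqrt{V(\omega_t)}\,dZ_t ,\tag{11}$$

where $Z$ is a complex Brownian motion, independent of $\omega_0$, with $\mathbb E|Z_t|^2=t$. We compare $f_t$ with

$$\tilde f_t=\int_0^te^{-(t-s)/2}dZ_s ,$$

which is also independent of $\omega_0$. The Itô isometry and stationarity give

$$\mathbb E|f_t-\tilde f_t|^2=e^{-t}+(1-e^{-t})\big\langle(\sqrt V-1)^2\big\rangle\le e^{-t}+K .$$

The symmetry of $P_t$ and the independence of $\tilde f_t$ from $\omega_0$ give

$$\beta(t)-\langle a\rangle=\mathbb E\Big[\big(V(\omega_0)-1\big)\big(A(|f_t|^2)-A(|\tilde f_t|^2)\big)\Big].$$

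Since $0\le W(s)\le\min(s,1)$, the derivative of $A(r^2)$ with respect to $r$ lies between $0$ and $4/(1+r)$. Hence the last factor is at most $4\ln(1+|f_t-\tilde f_t|)$ in absolute value.

For $y\ge0$, Young's inequality gives $|V-1|\,y\le\ell(V)+e^y-1-y$. With $y=\ln(1+x)$ the right side is at most $\ell(V)+x^2/2$. Consequently

$$|\beta(t)-\langle a\rangle|\le6K+2e^{-t}.$$

By the mean value theorem, some $t\in[T,2T]$ has $\beta'(t)\le(12K+4e^{-T})/T$. Insert this in Eq. (10). For $T\le D/10$ we have $e^{6T/D}\le1+9T/D\le2$, and Eq. (9) follows.

We can now derive Eq. (4). We may assume that $D$ is large, because bounded values of $D$ are covered by increasing $C$. The weight $w$ that belongs to $\phi=\eta$ is not integrable, so we first split off the tail. Put $R=\ln D\ge2$ and

$$\chi(s)=(s+R)\ln(s/R)-2(s-R)\quad(s\ge R),\qquad \chi(s)=0\quad(s\le R).$$

Then $\chi\ge0$ and $\chi''=(s-R)_+/s^2$. It follows that $\int\chi e^{-s}ds=\int\chi''e^{-s}ds\le1/D$.

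For $\phi=\eta-\chi$ we have $\phi''(s)=\min(1/s,R/s^2)$ and $w(s)=\int_0^\infty xe^{-x}\phi''(s+x)\,dx$. Hence $0\le w\le1$, and

$$\int_0^\infty w\le\int_0^\infty\phi''(s)\min(s,1)\,ds=2+\ln R\equiv\lambda .$$

So $w/\lambda$ is admissible. Collect the non-negative contributions in

$$B=\big\langle w(u)(V-1)^2\big\rangle+\langle\chi(u)\rangle .$$

Equations (8) and (9) give

$$\langle u\ln u\rangle-(1-\gamma)\;\ge\;B-\frac1D-\lambda\left[\frac{9T}D+\frac{24K+8e^{-T}}T\right].\tag{12}$$

The gain $B$ controls both the fluctuations of $V$ and the distance from Porter–Thomas statistics. For an absolute constant $C_1\ge1$ (see appendix),

$$K\le C_1R\,B,\qquad\delta^2\le C_1B .\tag{13}$$

Choose $T=48C_1\lambda R$, which is below $D/10$ for large $D$. The term with $K$ in Eq. (12) then costs at most $B/2$, and we are left with

$$\langle u\ln u\rangle-(1-\gamma)\;\ge\;\frac B2-C\,\frac{\lambda^2R}{D}\;\ge\;\frac{\delta^2}{2C_1}-C\,\frac{\ln^2D}D .$$

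This proves Eq. (4), and with it Eq. (3).

The power of $D$ cannot be improved. Take two $m$-level particles in a maximally entangled state, so that $D=2m-2$. Here $u$ has the same distribution as for a pure state of one particle. Therefore $S_W=\ln m+S_0(m)$, in agreement with [8], and

$$S_W-S_0(m^2)=\frac1D+O(D^{-2}).$$

We do not know whether the logarithms in Eq. (3) can be removed. For particular families, such as spins $\frac12$, the true excess might be much smaller than $1/D$.

Equation (4) also gives an entropic test of randomness. If a sequence of pure states has $D\to\infty$ and $S_W-S_0(N)\to0$, then $\delta\to0$. Agreement with a random state in this single number forces the whole distribution of Husimi intensities to become exponential.

The extremal role of the Porter–Thomas distribution extends beyond the logarithm, although we obtain a slower rate. Under the same assumptions, every pure state satisfies (see appendix)

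$$\langle(u-s)_+\rangle\ge e^{-s}-\frac5{\sqrt D-1}\qquad\text{for all }s\ge0 .\tag{14}$$

A continuous convex $\phi$ on $[0,\infty)$ is an affine function plus a positive mixture of the functions $(u-s)_+$ and $(s-u)_+$. Since $\langle u\rangle=1$, Fatou's lemma gives $\liminf\langle\phi(u)\rangle\ge\int\phi e^{-s}ds$ along any sequence of pure states with $D\to\infty$. This covers the Rényi–Wehrl entropy of every fixed positive order.

In one limit the inequality becomes exact. Let $Q(x)$ be a homogeneous holomorphic polynomial of degree $n\ge1$ in independent standard complex Gaussian variables, with $\mathbb E|Q|^2=1$. For every large $m$ it defines a state of $n$ bosons in $m$ modes, with

$$u=m(m+1)\cdots(m+n-1)\,\frac{|Q(x)|^2}{(|x_1|^2+\dots+|x_m|^2)^n}.$$

As $m\to\infty$ this converges to $|Q|^2$ almost surely, and also in $L^1$ because the means agree. Hence $\mathbb E\,\phi(|Q|^2)\ge\int\phi e^{-s}ds$ for every continuous convex $\phi$. In particular $\mathbb E|Q|^2\ln|Q|^2\ge1-\gamma$, with equality for linear $Q$.

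**Summary:** Restricting the apparatus can raise the average uncertainty above the information entropy. On a compact Hermitian symmetric phase space with $D\ge2$ degrees of freedom, the rise is at most $C\ln^2D/D$, and there are examples where it is of order $1/D$. In the limit $D\to\infty$, the entropy $S[\rho]$ of Ref. [1] is thus both the mean and the maximum of the Wehrl entropy at fixed spectrum. In the same limit, no pure state can hide any part of the gap $1-\gamma$, and the states that show only this gap have Porter–Thomas statistics.

**Appendix:** We use two standard properties of compact Hermitian symmetric spaces [12].

(i) Around any point there are holomorphic coordinates $z$, and an unnormalized coherent vector $|z\rangle$ holomorphic in $z$, such that $\kappa=\ln\langle z|z\rangle=|z|^2+O(|z|^4)$ and the metric $g=(\partial_\mu\bar\partial_\nu\kappa)$ satisfies $g\le1+O(|z|^3)$. The last inequality expresses the non-negativity of the holomorphic bisectional curvature.

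(ii) The Laplacian is a Casimir operator of $G$. Hence $P_t$ is an average of translations by elements of $G$, which are holomorphic isometries.

For the systems in the table, (i) can be checked directly. For $n$ bosons $\kappa=n\ln(1+|z|^2/n)$, and a spin $j$ is the case $n=2j$, $m=2$. For fermions $\kappa=\ln\det(1+z^\dagger z)$ with $z$ a rectangular matrix. For composite systems the functions $\kappa$ add.

To prove Eq. (5), write $u=|p|^2e^{-\kappa}$ with the holomorphic function $p(z)=\sqrt N\langle\Psi|z\rangle$. Subscripts on $p$ denote derivatives at $z=0$. At that point

$$\partial_\mu u=p_\mu\bar p,\qquad(\mathsf Hu)_{\mu\nu}=p_\mu\bar p_\nu-u\,\delta_{\mu\nu},\qquad DV=\sum_\mu|p_\mu|^2 .$$

The centre of the chart is arbitrary, so the first two statements of Eq. (5) hold everywhere. The same formulas give $(\mathsf Ha)_{\mu\nu}=w(u)p_\mu\bar p_\nu-W(u)\delta_{\mu\nu}$. Hence $\mathsf Ha\ge-1$ for admissible $w$.

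For the third statement put $q_\mu=\partial_\mu p-p\,\partial_\mu\kappa$. The relation $|\partial u|^2=DuV$, continuity at the zeros of $u$, and (i) give

$$DV=e^{-\kappa}\sum_{\mu\nu}g^{\mu\bar\nu}q_\mu\bar q_\nu\;\ge\;e^{-\kappa}\sum_\mu|q_\mu|^2-O(|z|^3),$$

with equality at the origin. So the Hessian of $DV$ at the origin is at least that of $e^{-\kappa}\sum|q_\mu|^2$.

Restrict to a line $z=\zeta v$ with $|v|=1$, and write $p_v=\sum_\nu p_\nu v_\nu$ and $p_{\mu v}=\sum_\nu p_{\mu\nu}v_\nu$. Then

$$q_\mu=p_\mu+\zeta\,p_{\mu v}-\bar\zeta\,p(0)\bar v_\mu-|\zeta|^2p_v\bar v_\mu+\text{const}\cdot\zeta^2+O(|\zeta|^3).$$

The coefficient of $|\zeta|^2$ in $e^{-\kappa}\sum|q_\mu|^2$ is

$$\sum_\mu|p_{\mu v}|^2+|p(0)|^2-2|p_v|^2-DV\;\ge\;-3DV,$$

because $|p_v|^2\le DV$. Thus $\mathsf HV\ge-3V$, and by (ii) this inequality is inherited by $P_tV$.

For the trace identity, note that $\operatorname{tr}\mathsf Ha\,\operatorname{tr}\mathsf Hb-\operatorname{tr}(\mathsf Ha\,\mathsf Hb)$, multiplied by the volume form, is a constant multiple of $\partial\bar\partial a\wedge\partial\bar\partial b\wedge\Omega^{D-2}$, where $\Omega$ is the Kähler form. This form is exact, so its integral vanishes.

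To obtain Eq. (11), use a chart centred at the current position. There $f=e^{i\theta}F$ with $F=pe^{-\kappa/2}$. The phase $\theta$ is transported by the connection form $\operatorname{Im}\partial\kappa$. This form and its divergence vanish at the origin, so $\theta$ contributes neither drift nor noise there. At the origin we also have

$$\partial_\mu F=p_\mu,\qquad\bar\partial_\mu F=0,\qquad LF=-F/2 .$$

Itô's formula gives $df=-\frac12f\,dt+dM$, where the martingale $M$ has $d[M,M]=0$ and $d[M,\bar M]=V\,dt$. The function $V$ is real analytic with mean one, so it is positive almost everywhere. By stationarity and Lévy's theorem, $Z=\int V^{-1/2}dM$ is a complex Brownian motion in the filtration of the diffusion. In particular it is independent of $\omega_0$.

We turn to Eq. (13), writing $\langle X;E\rangle$ for the average of $X$ times the indicator of $E$. Two elementary bounds are needed:

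$$w(s)\ge\frac c{1+s}\quad(s\le2R),\qquad\chi(s)\ge c\,s\ln(s/R)\quad(s\ge2R).\tag{15}$$

The first follows by keeping only $1\le x\le2$ in the integral for $w$, where $\phi''(s+x)\ge1/[3(s+x)]$. The second holds because $[(x+1)\ln x-2(x-1)]/(x\ln x)$ is positive on $[2,\infty)$ and tends to one. For $s\ge2R$ it implies both $\chi(s)\ge c$ and $\ell(6s)\le CR\,\chi(s)$.

In the region $u\le2R$, the first bound and $\ell(V)\le(V-1)^2$ give $\langle\ell(V);u\le2R\rangle\le CRB$.

For the other region we compare $V$ with $u$. Equation (5) gives $LV\ge-3V$, and hence $P_tV\ge e^{-3t}V$. Integrating $\frac d{dt}(e^tP_tu)=e^tP_tV$, we get $P_tu\ge\frac12(e^{-t}-e^{-3t})V$. In particular $V\le6P_{1/2}u$.

The function $\ell_+(x)=(\ell(x)-\ell(12R))_+$ is convex and non-decreasing, so Jensen's inequality gives $\langle\ell_+(V)\rangle\le\langle\ell_+(6u)\rangle$. Therefore

$$\begin{aligned}\langle\ell(V);u>2R\rangle&\le\langle\ell(12R);u>2R\rangle+\langle\ell_+(6u)\rangle\\&=\langle\ell(6u);u>2R\rangle\le CR\,\langle\chi(u)\rangle .\end{aligned}$$

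Adding the two regions proves the bound on $K$.

For the bound on $\delta$, take a continuous function $h$ with values in $[0,1]$, and put $\hat h(s)=\int_0^\infty e^{-x}h(s+x)\,dx$. Its derivative $\hat h'=\hat h-h$ lies in $[-1,1]$. Equation (6), applied to $\hat h'$, gives

$$\langle h(u)\rangle-\int_0^\infty h(s)e^{-s}ds=\big\langle\hat h'(u)(V-1)\big\rangle .$$

Hence $\delta\le\langle|V-1|\rangle=2\langle(1-V)_+\rangle$. The Cauchy–Schwarz inequality now yields

$$\delta\le2\,\langle1+u\rangle^{1/2}\Big\langle\frac{(V-1)^2}{1+u};\,u\le2R\Big\rangle^{1/2}+2\,\langle1;u>2R\rangle^{1/2}.$$

By Eq. (15) the right side is at most $C\sqrt B$. This completes the proof of Eq. (13).

Finally we prove Eq. (14), which is trivial for $D<25$. For $\phi(r)=(r-s)_+$ the weight in Eq. (8) is $w(r)=(s-r)_+e^{r-s}$, which is admissible. It therefore suffices to show that $\sigma=\sigma[w]\le5/(\sqrt D-1)$ for smooth admissible $w$ and $D\ge25$. We may assume $\sigma\ge0$.

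Put $\alpha(t)=\langle a\,P_tu\rangle$, so that $\beta=\alpha+\alpha'$. Since $La\ge-1$, we have $\beta(0)\ge\alpha(0)-1$. The variables $u(\omega_0)$ and $u(\omega_t)$ have the same distribution and $A$ is non-decreasing, so the rearrangement inequality gives $\alpha(t)\le\alpha(0)$.

Let $T=\sqrt D\le D/5$. For $t\le T$, Eq. (10) gives $\beta'(t)\ge\sigma/2-3t/D$, and thus $\beta(t)\ge\alpha(0)-\frac52+\sigma t/2$. It follows that

$$\alpha(0)\ge\alpha(T)=e^{-T}\alpha(0)+\int_0^Te^{t-T}\beta(t)\,dt\ge\alpha(0)-\frac52+\frac\sigma2(T-1),$$

which is the required bound on $\sigma$.
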